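# Random cutting planes within probability functions: sharp dimension thresholds for the consistency of second and higher-order information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A costly convex inequality inside a probability constraint can be replaced by a cutting-plane model. Such a model is piecewise affine, yet we show that its probability function can recover second and higher derivatives of the nominal one. We assume a smooth constraint with positive definite Hessian, bounded sections and a Slater point, a random vector with a smooth positive density, and cuts at independent points whose density is smooth and positive near the constraint boundary. Let there be $n$ decision variables and $m\ge2$ random variables, and let $2\le j\le m$. At a fixed point, the derivatives up to order $j$ converge in probability if and only if $2j\le m+2$. They converge uniformly if and only if $(m-1)(m+2-2j)>n(j-1)$, which for Hessians reads $n<(m-1)(m-2)$. In both cases we find the exact exponent of the rate. Deleting certain nearly dependent cuts restores uniform convergence for every $n$ when $2j\le m+2$. A one-sided uniform Hessian estimate holds without any deletion, and it excludes spurious stationary points near nondegenerate solutions.

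**Keywords:** Chance constraints, Probability functions, Cutting planes, Random polytopes, Second-order consistency

**MSC Classification:** 90C15, 60D05, 52A27, 65K10

## 1 Introduction

A chance constraint asks that a random inequality hold with a prescribed probability. The resulting problem has the form

$$\min_{x\in X}\ \psi(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P\big(g(x,\xi)\le0\big)\ge p, \tag{1}$$

where $X\subset\mathbb R^n$ and $\xi$ takes values in $\mathbb R^m$. When $g$ is jointly convex and known through an expensive oracle, one can linearize it at a finite set $S\subset\mathbb R^{n+m}$ and work with

$$\ell_u(w):=g(u)+\langle\nabla g(u),w-u\rangle,\qquad g_S:=\max_{u\in S}\ell_u,\qquad \varphi_S(x):=\mathbb P\big(g_S(x,\xi)\le0\big). \tag{2}$$

Van Ackooij, Morales-Poblete, Pérez-Aros and Villacís [1] study inner approximations of this kind. They prove convergence of probabilities and of global solutions and, under further hypotheses, consistency of subgradients. Their experiments draw $S$ at random, and they close by asking for a better way to select the cuts.

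First-order consistency leaves several questions open. It does not show that the approximate problem inherits second-order sufficient conditions, that its stationary points are isolated, or that Newton's method works on a neighbourhood independent of the number of cuts. These properties depend on curvature, and the Hessian of $g_S$ vanishes almost everywhere. Any curvature must be recovered by integration over $\xi$.

Differentiability of a single probability function is well studied, at first order in [2–4] and at higher order in [5, 6]. For linear systems, derivatives reduce recursively to integrals over faces [2, 5], as they do for polyhedral splines [7]. Stochastic geometry provides asymptotics for the volume of random circumscribed polytopes [8], and the curvature measures of convergent convex bodies converge weakly [9]. These results do not control the derivatives of $\varphi_S$ at a given point, or uniformly, as $S$ grows.

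In this work we settle that question for smooth $g$ with positive definite Hessian and independently sampled cuts (Assumption 1). With $k$ cuts and $h=k^{-1/(n+m)}$, the error in the derivatives up to order $j$ has three sources:

| Source | Size |
|---|---|
| Bias | $h^2$ |
| Fluctuation along one section | $h^{(m+3)/2-j}$ |
| Worst pair of neighbouring cuts over all sections | $h^{m+2-2j-n(j-1)/(m-1)}$ |

The last term comes from two cuts whose gradients in the random variable are almost parallel. It is a quantitative failure of the rank-2 constraint qualification of [4]. It is rarely seen at a fixed $x$, which is why pointwise and uniform consistency have different thresholds.

Several tools are borrowed. Besides the face recursion, we use the parabolic rescaling and Poissonization common in the theory of random polytopes [10]. One lower bound is a switching argument of Littlewood–Offord type [11]. The deletion rule is inspired by sliver removal in mesh generation [12].

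Section 2 fixes the setting and localizes the error. Section 3 estimates derivatives of the local contributions. Section 4 proves the thresholds (Theorem 8), the one-sided estimate (Theorem 9) and the result on deleting cuts (Theorem 10). Section 5 draws the consequences for problem (1).

## 2 Notation, background, random inner approximations

### 2.1 Standing assumptions and notation

Let $n\ge1$, $m\ge2$, $d=n+m$, and write $w=(x,z)$. The set $X$ is a closed ball of positive radius, and $\Sigma:=\{(x,z):x\in X,\ g(x,z)=0\}$.

**Assumption 1.**

a) *The function $g$ is $C^\infty$ on $\mathbb R^d$ with positive definite Hessian. For $x\in X$, we have $g(x,0)<0$ and the set $\{z:g(x,z)\le0\}$ is bounded.*

b) *The vector $\xi$ has a positive $C^\infty$ density $f$.*

c) *The points $u_1,u_2,\dots$ are independent, with a common bounded and compactly supported density $q$ that is positive and $C^\infty$ near $\Sigma$.*

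By convexity, $\Sigma$ is compact and $\langle\nabla_zg(x,z),z\rangle>0$ near $\Sigma$. The assumption persists when $X$ is slightly enlarged, so the boundary of $X$ needs no separate treatment.

Put $S_k=\{u_1,\dots,u_k\}$, $\varphi_k=\varphi_{S_k}$, and

$$h=k^{-1/d},\qquad H=h\log k,\qquad N=H^{1-m}.$$

Throughout, $k$ is large and $c,C>0$ are constants independent of $k$. The symbols $\mathbf P,\mathbf E$ refer to the sample. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-A})$ for every $A$.

We also use a Poisson process $\Pi$ of intensity $kq$, with expectation $\mathbf E_\Pi$. The event $\#\Pi=k$ has probability at least $ck^{-1/2}$, and conditionally on it $\Pi$ has the law of $S_k$. Hence whatever holds w.o.p. for $\Pi$ holds w.o.p. for $S_k$.

**Definition 1.** *The pointwise and uniform errors of order $j$ are*

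$$e_{k,j}(x):=\max_{0\le i\le j}\|\nabla^i\varphi_k(x)-\nabla^i\varphi(x)\|,\qquad E_{k,j}:=\|\varphi_k-\varphi\|_{W^{j,\infty}(X)},$$

*with value $+\infty$ if the derivatives do not exist. Nonnegative random variables $R_k$ have exponent $\gamma$ if $R_k\le h^{\gamma-\varepsilon}$ w.h.p. for every $\varepsilon>0$, and $h^\gamma/R_k$ is bounded in probability.*

We will see that $\varphi_k\in W^{m,\infty}(X)$ w.o.p., so for $j<m$ the uniform error is the usual $C^j$ error.

### 2.2 Localizing the error

For $w$ near $\Sigma$ and $u\in\operatorname{supp}q$, Taylor's formula gives

$$c\|w-u\|^2\le g(w)-\ell_u(w)\le C\|w-u\|^2. \tag{3}$$

Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. For finite $S\subset\operatorname{supp}q$, define

$$\Phi_S(x):=\int f(z)\,\kappa\big(g(x,z)/H^2\big)\big(\mathbb 1_{\{g_S\le0\}}-\mathbb 1_{\{g\le0\}}\big)(x,z)\,dz. \tag{4}$$

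Choose $c_0>0$ with $Cc_0^2<1$, where $C$ is the constant in (3). Call $S$ *dense* if it meets every ball of radius $c_0H$ centred on $\{(x,z):x\in X,\ g=H^2\}$.

**Lemma 1.** *With overwhelming probability, each of these balls contains at least $\log k$ points of $S_k$. If $S$ is dense, then $\varphi_S-\varphi=\Phi_S$ and $0\le\Phi_S\le CH^2$ on $X$.*

*Proof.* Each ball contains one of polynomially many fixed balls of radius $c_0H/2$, whose expected counts are at least $c\log^dk$. Chernoff's inequality gives the first assertion.

If $S$ is dense, (3) shows that $g_S>0$ where $g=H^2$. The convex set $\{z:g_S(x,z)\le0\}$ contains the origin, so it lies in $\{z:g(x,z)<H^2\}$. The remaining assertions follow. □

Fix a smooth $\chi\ge0$, supported in $[-1,1]^m$, whose integer translates sum to one. For $\nu=(\nu',\nu'')\in\mathbb Z^n\times\mathbb Z^m$, let $Y_\nu(x)$ be the integral (4) with the additional factor $\chi(z/H-\nu'')$.

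Let $\mathcal N$ consist of those $\nu$ for which $H(\nu+[-1,1]^d)$ meets $\{x\in X,\ |g|\le2H^2\}$. Let $\mathcal N(x)$ be its subset with $\nu'=\lfloor x/H\rfloor$. Then, near $x$,

$$\Phi_S=\sum_{\nu\in\mathcal N(x)}Y_\nu,\qquad \#\mathcal N(x)\le CN,\qquad \#\mathcal N\le CH^{1-d}. \tag{5}$$

Put $U_\nu=H(\nu+[-R,R]^d)$. By (3), we can fix the constant $R$ so large that each term in (5) depends only on $S\cap U_\nu$.

### 2.3 Rescaling near the boundary

Fix $w_0=(x_0,z_0)\in\Sigma$ and $\eta\in\{h,H\}$. The tangent space $\ker Dg(w_0)$ meets $\{0\}\times\mathbb R^m$ in a subspace of dimension $m-1$. Apply the Gram–Schmidt procedure for the scalar product $\nabla^2g(w_0)$, starting with this subspace. It yields a linear isometry $P$ from $\mathbb R^n\times\mathbb R^{m-1}$ onto the tangent space, and a unit vector $P_0$ orthogonal to that space. The $x$-component of $P(x',y)$ is $Dx'$ for an invertible matrix $D$.

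With $\omega=(x',y)$ and $v_0=(0,\nabla_zg(w_0))/\|\nabla_zg(w_0)\|^2$, define the *frame* at $(w_0,\eta)$ by

$$\Psi(\omega,\zeta)=w_0+\eta P\omega+\eta^2\zeta v_0.$$

Thus $x=x_0+\eta Dx'$, and at fixed $x'$ we have $dz=J_0\eta^{m+1}dy\,d\zeta$. The quantities $D^{\pm1}$ and $J_0^{\pm1}$ are bounded uniformly in $w_0$.

Write a nearby cut point as $u=w_0+\eta(Pa+\sigma P_0)$, with $a=(a_x,a_y)\in\mathbb R^{d-1}$. Let $\lambda_u$ be the positive multiple of $\ell_u\circ\Psi$ in which $\zeta$ has coefficient one. Taylor's formula gives

$$\eta^{-2}g\circ\Psi=\zeta+\tfrac12\|\omega\|^2+O(\eta),\qquad \lambda_u=\zeta+\langle a,\omega\rangle-\tfrac12(\|a\|^2+\sigma^2)+O(\eta). \tag{6}$$

These estimates hold with all derivatives for bounded $(\omega,\zeta,a,\sigma)$, uniformly in $w_0$. Let $\alpha_u\in\mathbb R^{m-1}$ be the coefficient of $y$ in $\lambda_u$.

**Lemma 2.** *Suppose that $(a,\sigma)$ has a bounded density on a bounded set, and fix $x'$ in a bounded set. Then $\alpha_u$ and $(\alpha_u,\lambda_u(x',0,0))$ have densities on $\mathbb R^{m-1}$ and $\mathbb R^m$, respectively, bounded uniformly in $k,w_0,x'$.*

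*Proof.* By (6), the map $(a_x,a_y,\sigma)\mapsto(a_x,\alpha_u,\sigma)$ is $C^2$-close to the identity on any fixed ball. This proves the first assertion.

In the new variables, fix $\alpha_u$ and regard $b=\lambda_u(x',0,0)$ as a function of $(a_x,\sigma)\in\mathbb R^{n+1}$ on a large ball. Its Hessian is close to $-I$, and it has a maximizer near $(x',0)$. In polar coordinates around the maximizer, $|\partial_\rho b|\ge c\rho$. Therefore $\rho^n\,d\rho\le C\rho^{n-1}|db|\le C|db|$, which proves the second assertion. □

## 3 Higher-order differentiation

### 3.1 Integrals over a moving polyhedron

Consider affine functions $\lambda_i(x,z)=\langle n_i,z\rangle+b_i(x)$, $1\le i\le K$, with $z\in\mathbb R^m$ and $\|n_i\|\ge1$. Call $x$ *exceptional* if some $m+1$ of the equations $\lambda_i(x,\cdot)=0$ have a common solution. Call the system *generic* if any $m$ or fewer of the $n_i$ are linearly independent and the exceptional points lie in finitely many hyperplanes.

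For an ordered tuple $(i_1,\dots,i_v)$ of distinct indices, let $t_l$ be the distance from $n_{i_l}$ to the span of its predecessors. Define $s_l(x)$ in the same way from the vectors $(n_i,b_i(x))\in\mathbb R^{m+1}$. Set

$$\Delta_j:=\max\prod_{l=2}^v t_l^{-(j-l+1)},\qquad \Delta_j(x):=\max\prod_{l=2}^v s_l(x)^{-(j-l+1)}.$$

The maxima run over tuples of length $0\le v\le j$, and empty products equal one. Since $s_l(x)\ge t_l$, we have $1\le\Delta_j(x)\le\Delta_j$.

**Proposition 3.** *Let the system be generic, with coefficients bounded by $\Lambda$. Let $\theta(x,z)$ be smooth and supported in $\|z\|\le\Lambda$, with derivatives up to order $m+1$ bounded by $\Lambda$. On $\|x\|<\Lambda$, the function*

$$F(x)=\int\theta(x,z)\prod_i\mathbb 1_{\{\lambda_i(x,z)\le0\}}\,dz$$

*belongs to $W^{m,\infty}$ and is smooth near nonexceptional points. At such points, for $1\le j\le m$,*

$$\|\nabla^jF(x)\|\le C(1+K)^j\Delta_j(x). \tag{7}$$

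*If all $t_l$ with $l\le m$ exceed $\tau\in(0,1)$, then the derivatives of order at most $m+1$ at these points are bounded by $C((1+K)\tau^{-m})^{m+1}$. Here $C$ depends only on $n,m,\Lambda$.*

*Proof.* For an index set $I$ with $|I|\le m$, let $v_I$ be the volume spanned by $(n_i)_{i\in I}$, with $v_\emptyset=1$. Put $L_I(x)=\{z:\lambda_i(x,z)=0,\ i\in I\}$ and

$$\mu_I[\theta](x)=\frac1{v_I}\int_{L_I(x)}\theta\prod_{l\notin I}\mathbb 1_{\{\lambda_l\le0\}}\,d\mathcal H^{m-|I|}.$$

Thus $F=\mu_\emptyset[\theta]$. When $x$ moves in a unit direction $e$, the space $L_I(x)$ translates with velocity $V_I$, the least-norm solution of $\langle n_i,V_I\rangle=-\partial_eb_i$, $i\in I$. The smallest singular value of this system is at least $cv_I$, so $1+\|V_I\|\le C/v_I$.

After this translation, $\mu_I$ is an integral over a polyhedron with fixed normals and offsets affine in $x$. It is Lipschitz when $|I|<m$, and differentiation gives

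$$\partial_e\mu_I[\theta]=\mu_I\big[\partial_e\theta+\langle V_I,\nabla_z\theta\rangle\big]-\sum_{l\notin I}\big(\partial_eb_l+\langle n_l,V_I\rangle\big)\mu_{I\cup\{l\}}[\theta]. \tag{8}$$

Here we used that the component of $n_l$ parallel to $L_I(x)$ has length $v_{I\cup\{l\}}/v_I$. Formula (8) is valid whenever no two bounding hyperplanes in $L_I(x)$ coincide. This is always so for $|I|\le m-2$, and it is so at nonexceptional points for $|I|=m-1$. For $|I|=m$, the formula holds at nonexceptional points with the sum omitted. The regularity assertions follow.

After $j$ differentiations there are at most $(1+K)^j$ terms. Each corresponds to a chain $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_j$ that gains at most one index per step, and it is bounded by

$$C\prod_{i=1}^j v_{I_i}^{-1}.$$

This already gives the last assertion. Now order $I_j$ by time of entry. Then $v_{I_i}=\prod_{l\le|I_i|}t_l$, so $t_l$ occurs at most $j-l+1$ times. Since $t_1\ge1$ and $t_l\le C$, the term is at most $C\prod_{l\ge2}t_l^{-(j-l+1)}$.

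The term vanishes unless $L_{I_j}(x)$ contains a point $z$ with $\|z\|\le\Lambda$. In that case $(n_i,b_i(x))=(n_i,-\langle n_i,z\rangle)$ for $i\in I_j$. Hence $s_l(x)\le(1+\Lambda)t_l$, and (7) follows. □

### 3.2 Moments and means of the local contributions

Let $\nu\in\mathcal N(x)$ and take a frame of scale $H$ based within $CH$ of $H\nu$. In this frame,

$$Y_\nu(x)=H^{m+1}\big(F(x')-F_0(x')\big). \tag{9}$$

The function $F$ is as in Proposition 3, with variables $(y,\zeta)$, constraints $\lambda_u$ for $u\in S\cap U_\nu$, and weight

$$\theta=J_0\cdot\big[\chi(z/H-\nu'')f(z)\kappa(g/H^2)\big]\circ\Psi\ \ge0.$$

On the support of $\theta$ we have $\|w-w_0\|\le CH$ and $H^2\zeta=g(w)+O(H^2)$. This support is therefore bounded, and by (6) the derivatives of $\theta$ are bounded. The function $F_0$ is the integral of $\theta$ over the smooth subgraph $\{g\circ\Psi\le0\}$, so its derivatives are bounded too.

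For an order $1\le j\le m$ and a unit vector $e$, put

$$Z_\nu(x,e):=H^{j-m-1}\partial_e^jY_\nu(x).$$

With $K=\#(S\cap U_\nu)$, Proposition 3 gives, for a generic system and nonexceptional $x'$,

$$|Z_\nu(x,e)|\le C(1+K)^j\Delta_j(x')\le C(1+K)^j\Delta_j. \tag{10}$$

The right-hand sides can only decrease when cuts are deleted. We call $x$ nonexceptional if it is so for all the local systems with $\nu\in\mathcal N(x)$.

**Lemma 4.** *Let $S$ be $S_k$ or $\Pi$, and let $U$ be a cube of side $2RH$ within $O(H)$ of $\Sigma$. In a frame of scale $H$ based within $O(H)$ of $U$, the system $(\lambda_u)_{u\in S\cap U}$ is almost surely generic, and each fixed bounded $x'$ is almost surely nonexceptional. Moreover, for $1\le j\le m$ and $r>0$,*

$$\mathbf E\big[((1+K)^j\Delta_j)^r\big]\le k^{o(1)}\quad\text{if } r(j-1)<m-1, \tag{11}$$

$$\mathbf E\big[((1+K)^j\Delta_j(x'))^r\big]\le k^{o(1)}\quad\text{if } r(j-1)<m. \tag{12}$$

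*Proof.* Given $K$, the points in $U$ are independent and satisfy the hypothesis of Lemma 2. Each moment of $K$ is at most a power of $\log k$.

For bounded vectors in a hyperplane whose distance from the origin is bounded below, distance to the span is comparable to distance to the affine hull. This applies to $n_u=(\alpha_u,1)$ and to $(\alpha_u,1,\lambda_u(x',0,0))$. The affine hull of $l-1$ points has dimension at most $l-2$. Conditionally on the predecessors in a tuple, Lemma 2 therefore gives

$$\mathbf P(t_l\le t)\le Ct^{m-l+1}\ \ (2\le l\le m),\qquad \mathbf P(s_l(x')\le t)\le Ct^{m-l+2}\ \ (2\le l\le m+1). \tag{13}$$

The determinant of $m+1$ vectors $(n_i,b_i(x'))$ is affine in $x'$, so (13) implies the almost sure assertions.

Next integrate successively, starting with the last point of a tuple. The $r$-th moment of its product in $\Delta_j$ is bounded if $r(j-l+1)<m-l+1$ for every $l$. For $\Delta_j(x')$, the condition is $r(j-l+1)<m-l+2$. Since $j\le m$, both conditions are most restrictive at $l=2$. Summing over tuples proves (11) and (12). □

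The local terms have heavy tails, but the mean of their sum is smooth.

**Lemma 5.** *For $1\le j\le m$, we have $\|\mathbf E_\Pi\nabla^j\Phi_\Pi(x)\|\le Ch^2$ for every $x\in X$.*

*Proof.* For $w$ near $\Sigma$ with $t=g(w)>0$, let $\pi(w)=\mathbf P(\ell_{u_1}(w)>0)$. In polar coordinates $u=w+\rho v$, the function $g(w)-\ell_u(w)$ is $\rho^2$ times a smooth positive function. The implicit function theorem and (3) yield

$$\pi(w)=t^{d/2}A(w,\sqrt t)$$

with $A$ smooth and positive.

In each section, use the coordinates $v=z/\|z\|$ and $t=g(x,z)$. The point $w=w(x,v,t)$ is removed by no cut with probability $e^{-k\pi(w)}$. Hence, for a smooth $J$,

$$\mathbf E_\Pi\Phi_\Pi(x)=\int_{\mathbb S^{m-1}}\int_0^\infty J(x,v,t)\,\kappa(t/H^2)\,e^{-kt^{d/2}A(w(x,v,t),\sqrt t)}\,dt\,dv.$$

Every $x$-derivative of the integrand is bounded by $Ce^{-ckt^{d/2}}$, whose integral is $O(h^2)$.

It remains to exchange expectation and differentiation. Almost surely $\Phi_\Pi\in W^{m,\infty}$, and by (10) and (12), $\nabla^j\Phi_\Pi(x)$ is bounded in $L^r$ uniformly in $x$, for some $r>1$. Fubini's theorem identifies $\mathbf E_\Pi\nabla^j\Phi_\Pi$ with the weak derivative of $\mathbf E_\Pi\Phi_\Pi$. Almost sure continuity at each fixed $x$, together with uniform integrability, shows that this expectation is continuous. The identity thus holds everywhere. □

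### 3.3 Pruning and concentration

We introduce the deletion rule now, since one concentration estimate serves both the full and the pruned model.

**Definition 2** (Pruning of order $j$). *Let $2\le j\le m$. For distinct points $w_1,\dots,w_v\in S$ with $2\le v\le j$, let $d_l$ be the distance from $\nabla_zg(w_l)$ to the span of $\nabla_zg(w_1),\dots,\nabla_zg(w_{l-1})$. The tuple is thin if*

$$\prod_{l=2}^v(d_l/H)^{j-l+1}<H^{(m-1)/2}.$$

*In each cube $U_\nu$, $\nu\in\mathbb Z^d$, select a maximal family of pairwise disjoint thin tuples of $S\cap U_\nu$, greedily in lexicographic order. The pruned set $S^\circ$ is obtained by deleting all selected points.*

For $j=2$, a pair of neighbouring cuts is thin when $d_2<H^{(m+1)/2}$.

Near $w_0\in\Sigma$, normalize $\nabla_zg(u)$ by dividing it by $\langle\nabla g(u),v_0\rangle=1+O(H)$. The result is $\nabla_zg(w_0)+HB\alpha_u$, where $B$ is an isomorphism onto $\nabla_zg(w_0)^\perp$ with $B^{\pm1}$ uniformly bounded. Comparing spans with affine hulls as in Lemma 4, we obtain

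$$cHt_l\le d_l\le CHt_l. \tag{14}$$

Write $[\,\cdot\,]_T$ for the projection of $\mathbb R$ onto $[-T,T]$.

**Proposition 6.** *Let $1\le j\le m$ and $r_j=\min\{2,m/(j-1)\}$, with $r_1=2$. Let $N^{1/r_j}\le T\le k^C$. Form $Z_\nu$ either from the full sample or from its pruning of a fixed order. For each $\varepsilon>0$, w.o.p., simultaneously for all nonexceptional $x\in X$ and unit vectors $e$,*

$$\Big|\sum_{\nu\in\mathcal N(x)}\big([Z_\nu(x,e)]_T-\mathbf E_\Pi Z_\nu(x,e)\big)\Big|\le k^\varepsilon T.$$

*Proof.* It suffices to treat $\Pi$. By (10) and (12), with $r\uparrow r_j$, and since $NT^{-r_j}\le1$,

$$\sum_{\nu\in\mathcal N(x)}\mathbf E_\Pi[Z_\nu]_T^2\le k^{o(1)}T^2,\qquad \sum_{\nu\in\mathcal N(x)}\mathbf E_\Pi\big|Z_\nu-[Z_\nu]_T\big|\le k^{o(1)}T. \tag{15}$$

Partition $X\times\mathbb S^{n-1}$ into polynomially many pieces of diameter at most $k^{-A}$, with $\mathcal N(x)$ constant on each. Fix a piece and a point $(x_*,e_*)$ in it. Let $Z_\nu^+$ and $Z_\nu^-$ be the supremum and infimum of $[Z_\nu]_T$ over the points of the piece that are nonexceptional for $\Pi\cap U_\nu$.

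*Claim 1: For large fixed $A$, we have $Z_\nu^+-Z_\nu^-\le1/N$ with probability at least $1-1/N$.*

By (13), with this probability $K\le k$ and all the distances $t_l$ ($l\le m$) and $s_l(x_*')$ ($l\le m+1$) in $U_\nu$ exceed $k^{-2}$. The determinants defining exceptional points then have modulus at least $k^{-2m}$ at $x_*'$, and they have bounded gradients. So there is no exceptional point within $k^{-C}$ of $x_*$. On that neighbourhood, Proposition 3 bounds the Lipschitz constant of $Z_\nu$ by a fixed power of $k$. The same bounds hold after deleting cuts, which proves the claim.

*Claim 2: With overwhelming probability, $|\sum_\nu(Z_\nu^\pm-\mathbf E_\Pi Z_\nu^\pm)|\le k^{\varepsilon/2}T$.*

Claim 1 and (15) give $\sum_\nu\mathbf E_\Pi(Z_\nu^\pm)^2\le k^{o(1)}T^2$. With or without pruning, $Z_\nu^\pm$ depends only on the points within $CH$ of $H\nu$. Splitting $\mathbb Z^d$ into residue classes modulo a large fixed integer gives boundedly many families of independent variables. Bernstein's inequality, applied to each family, proves the claim.

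Finally, Claim 1 gives $\sum_\nu\mathbf E_\Pi(Z_\nu^+-Z_\nu^-)\le CT$. Since $Z_\nu^-\le[Z_\nu]_T\le Z_\nu^+$ on the piece, the result follows from Claim 2, the second estimate in (15), and a union bound over the pieces. □

## 4 On the consistency of higher-order information

### 4.1 Three obstructions

We first show that each of the three errors listed in the introduction occurs.

**Proposition 7.** *Let $2\le j\le m$ and $x\in X$. The following three sequences are bounded in probability:*

$$\frac{h^2}{\varphi_k(x)-\varphi(x)},\qquad \frac{h^{(m+3)/2-j}}{\|\nabla^j\varphi_k(x)-\nabla^j\varphi(x)\|},\qquad \frac{h^{m+2-2j-n(j-1)/(m-1)}}{E_{k,j}}.$$

*Proof.* We use frames of scale $h$ at deterministic points of $\Sigma$, called *sites*, separated by a large constant multiple of $h$.

*Claim 1: The first sequence is bounded in probability.*

Place order $h^{1-m}$ sites in the section over $x$. For $\Pi$, the balls of radius $h$ around them are empty independently, each with probability at least $c$. So w.o.p. a fixed proportion of them are empty, also for $S_k$. At an empty site $(x,z_0)$, (3) shows that no cut removes the set

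$$\{z:\|z-z_0\|\le ch,\ 0<g(x,z)\le ch^2\}.$$

This set has probability at least $c'h^{m+1}$ under $\xi$. Summing over the empty sites proves the claim.

*A switching construction.* Take the vertices $a_1,\dots,a_d$ of a simplex in $\mathbb R^{d-1}$ and a point $a_0$ in its interior. Let $\lambda_i$ be the limiting cut in (6) with parameters $(a_i,0)$. The *cap*

$$\{\lambda_1\le0,\dots,\lambda_d\le0,\ \lambda_0>0\}$$

is bounded and has nonempty interior. For large $\sigma_0$, the cut with parameters $(a_0,\sigma_0)$ lies strictly below a convex combination of $\lambda_1,\dots,\lambda_d$, so it is redundant. Both properties persist under small perturbations of the normalized cuts.

In the coordinates $(a,\sigma)$, let $O_1$ and $O_0$ be the balls of a small radius $\delta_0$ around $(a_0,0)$ and $(a_0,\sigma_0)$. The *guard balls* have radius $\delta_0/4$ and centres $(a_i,0)$, $1\le i\le d$. Fix a large $R_1$. Call a site *ready* if its ball $\|(a,\sigma)\|\le R_1$ contains exactly $d+1$ sample points: one in each guard ball, and one, called the *switch*, in $O_0\cup O_1$.

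By (3), for large $R_1$ the cuts from outside this ball are negative on the cap. Separate the sites so that these balls, and the caps, are disjoint. As in Claim 1, a fixed proportion of the sites are ready w.o.p.

Let $S_*$ be the sample without the switches. Then

$$\varphi_k=\varphi_{S_*}-\sum_{\text{switch }i\text{ lies in }O_1}V_i, \tag{16}$$

where $V_i(x)$ is the probability under $\xi$ of the section of cap $i$ over $x$. In the frame, $V_i$ is $J_0h^{m+1}$ times the integral of $f$ over that section in the variables $(y,\zeta)$. Given $S_*$ and the ready sites, the switches are independent, with densities proportional to $q$ on their sets $O_0\cup O_1$.

*Claim 2: The second sequence is bounded in probability.*

Choose the $a_i$ so that the limiting system is generic. The section volume $V(x')$ of its cap is nonzero and compactly supported, and it belongs to $W^{m,\infty}$ by Proposition 3. Hence $\nabla^jV\ne0$ at some nonexceptional point. The limiting cuts can be written as

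$$\lambda_i=\zeta+\tfrac12\|\omega\|^2-\tfrac12\|\omega-a_i\|^2.$$

Translating all the $a_i$ in an $x'$-direction therefore translates $V$, and we may assume that the point is $x'=0$.

There the section is a simple polytope whose combinatorial type is stable under perturbation. The $j$-th derivative of a weighted section volume is thus continuous in the coefficients and in the $C^j$ norm of the weight. In the frame, $f=f(z_0)+O(h)$ in $C^j$. For small $\delta_0$, every ready site over $x$ and every switch position in $O_1$ therefore satisfy

$$ch^{m+1-j}\le\|\nabla^jV_i(x)\|\le Ch^{m+1-j}.$$

Use $M\asymp h^{1-m}$ sites over $x$. Generate each switch by drawing one candidate in $O_0$ and one in $O_1$, and then choosing between them. Given the candidates, the choices are independent Bernoulli variables with parameters in $[c,1-c]$.

Some partial derivative of order $j$ has modulus at least $ch^{m+1-j}$ for a fixed proportion of the $V_i$. Apply the Berry–Esseen inequality to this derivative of (16). The conditional probability that it lies in any given interval of length $\delta h^{m+1-j}\sqrt M$ is at most $C(\delta+M^{-1/2})$. Since $h^{m+1-j}\sqrt M\asymp h^{(m+3)/2-j}$, the claim follows.

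*Claim 3: The third sequence is bounded in probability.*

This time take $a_0=0$ and a regular simplex inscribed in the unit sphere, with $a_1=(-1,0,\dots,0)$. The limiting cuts satisfy $\lambda_0-\lambda_1=x_1'+\frac12$. At a ready site with its switch in $O_1$, the actual cuts satisfy

$$\lambda_0-\lambda_1=A(x')+\langle\alpha_0-\alpha_1,y\rangle,$$

where $A$ is affine and close to $x_1'+\frac12$. Also $\lambda_0-\lambda_i\ge\frac14$ near $\omega=a_1/2$, for $i\ge2$.

For small $t$, let $O_*\subset O_1$ be the set of switch positions with $\|\alpha_0-\alpha_1\|\le t$. Both $a_0$ and $a_1$ have zero $y$-component, and the guard balls are smaller than $O_1$. The change of variables in Lemma 2 thus shows that $O_*$ has conditional probability of order $t^{m-1}$.

Suppose that the switch lies in $O_*$, and let $L\ge1$ bound $\|y\|$ on the cap. The height of the cap over $\omega$ is $(\min_{i\ge1}(\lambda_0-\lambda_i))_+$. Consequently $V_i$ vanishes where $A<-Lt$. At the point of the $x_1'$-axis where $A=2Lt$, the height is at least $Lt$ on a fixed ball of values of $y$, so $V_i\ge ch^{m+1}t$. This change takes place over a distance $O(ht)$ in $x$. Taylor's formula gives

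$$\|\nabla^jV_i\|_{L^\infty}\ge2c_1h^{m+1-j}t^{1-j} \tag{17}$$

for a constant $c_1>0$.

Now use order $h^{1-d}$ sites over a smaller ball concentric with $X$. Put $t^{m-1}=\Lambda h^{d-1}$, with $\Lambda$ large and fixed. At each ready site, choose $O_*'\subset O_0$ with the same conditional probability as $O_*$. Let $\mathcal J$ be the set of sites whose switch lies in $O_*\cup O_*'$. Conditional independence gives

$$\mathbf E\,2^{-\#\mathcal J}\le e^{-c\Lambda}+o(1).$$

The expected number of pairs in $\mathcal J$ whose $x$-coordinates are within $Ch$ is at most

$$Ch^{1-d}h^{1-m}t^{2(m-1)}=C\Lambda^2h^n.$$

So w.h.p. the possible caps at the sites of $\mathcal J$ have disjoint $x$-projections.

Generate the switches in $\mathcal J$ by drawing candidates in $O_*$ and $O_*'$ and tossing independent fair coins. Condition on everything except the coins. By (16) and (17), distinct outcomes give functions at $W^{j,\infty}$-distance at least $2c_1h^{m+1-j}t^{1-j}$. At most one outcome can be at less than half this distance from $\varphi$. Substituting the value of $t$, we obtain

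$$\mathbf P\Big(E_{k,j}<c_1\Lambda^{-\frac{j-1}{m-1}}\,h^{m+2-2j-\frac{n(j-1)}{m-1}}\Big)\le e^{-c\Lambda}+o(1).$$

Since $\Lambda$ is arbitrary, the claim follows. □

### 4.2 The thresholds

Put

$$\beta_j=\min\Big\{2,\ \frac{m+3}2-j\Big\},\qquad \gamma_j=\min\Big\{\beta_j,\ m+2-2j-\frac{n(j-1)}{m-1}\Big\}.$$

**Theorem 8.** *Under Assumption 1, let $2\le j\le m$.*

a) *For each fixed $x\in X$, we have $e_{k,j}(x)\to0$ in probability if and only if $2j\le m+2$. In that case $e_{k,j}(x)$ has exponent $\beta_j$.*

b) *The uniform error $E_{k,j}$ has exponent $\gamma_j$. It tends to zero in probability if and only if*

$$(m-1)(m+2-2j)>n(j-1).$$

*In particular, $E_{k,2}\to0$ in probability if and only if $n<(m-1)(m-2)$.*

*Proof.* Proposition 7 gives all the lower bounds. It also gives both "only if" statements, including the cases of equality.

For the upper bounds, Lemma 1 deals with order zero and allows us to replace $\varphi_k-\varphi$ by $\Phi_{S_k}$. Consider an order $1\le i\le j$. By Lemma 5 and Proposition 6, w.o.p.,

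$$|\partial_e^i(\varphi_k-\varphi)(x)|\le Ch^2+k^\varepsilon H^{m+1-i}T \tag{18}$$

at every nonexceptional $x$ where all $|Z_\nu(x,e)|\le T$.

If $2j\le m+2$, then $r_i=2$. Take $T=k^\varepsilon N^{1/2}$. By (10) and (12), the probability that some term exceeds $T$ at a fixed $x$ is at most $k^{o(1)}NT^{-r}$, for every $r<2$. This tends to zero when $r$ is close to $2$. Since $H^{m+1-i}N^{1/2}=H^{(m+3)/2-i}$, item a) follows.

For item b), take

$$T=k^\varepsilon\max\big\{N^{1/2},\ H^{-(d-1)(i-1)/(m-1)}\big\}\ \ge N^{1/r_i}.$$

By (5), (10) and (11), the probability that some term exceeds $T$ anywhere is at most $k^{o(1)}H^{1-d}T^{-r}$, whenever $r(i-1)<m-1$. This tends to zero for $r$ close to $(m-1)/(i-1)$, or for large $r$ if $i=1$. Finally,

$$m+1-i-\frac{(d-1)(i-1)}{m-1}=m+2-2i-\frac{n(i-1)}{m-1},$$

and all the exponents are nonincreasing in $i$. As $\varepsilon$ is arbitrary, (18) proves item b). □

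The case $i=1$ of this proof also shows that $\varphi_k\to\varphi$ in $C^1(X)$ in probability, for all $n$ and $m\ge2$.

### 4.3 What holds in every decision dimension

When the Hessians fail to converge uniformly, their large errors have only one sign.

**Theorem 9.** *Under Assumption 1, for all $n\ge1$, $m\ge2$ and $\varepsilon>0$, w.o.p.,*

$$\nabla^2\varphi_k(x)\preceq\nabla^2\varphi(x)+h^{\beta_2-\varepsilon}I\quad\text{for almost every }x\in X.$$

*Proof.* In (9), write $\lambda_u=\zeta-p_u(x',y)$ and put $\Theta(x',y,\zeta)=\int_{-\infty}^\zeta\theta(x',y,\tau)\,d\tau$. Since $\theta\ge0$,

$$F(x')=\int\min_u\Theta\big(x',y,p_u(x',y)\big)\,dy.$$

Each function under the minimum has uniformly bounded second derivatives in $x'$, and $y$ ranges over a bounded set. Thus $F-C\|x'\|^2$ is concave, with $C$ independent of the cuts. This is also true when there are no cuts.

At order two we therefore have $Z_\nu\le C$. With $T=N^{1/2}$, it follows that $Z_\nu\le[Z_\nu]_T$. Proposition 6 and Lemmas 1 and 5 now give the assertion. □

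Pruning removes the gap between the two thresholds.

**Theorem 10.** *Under Assumption 1, let $j\ge2$ and $2j\le m+2$, and let $n$ be arbitrary. Let $\varphi_k^\circ=\varphi_{S_k^\circ}$, with pruning of order $j$. For each $\varepsilon>0$, w.h.p.,*

$$\|\varphi_k^\circ-\varphi\|_{W^{j,\infty}(X)}\le\begin{cases}h^{\beta_j-\varepsilon}&\text{if }2j\le m+1,\\ h^{1/(2m)-\varepsilon}&\text{if }2j=m+2.\end{cases}$$

*Proof.* We proceed in three claims.

*Claim 1: The set $S_k^\circ$ is dense w.h.p.*

By (14), the moment bound for one tuple in Lemma 4, and Markov's inequality, the expected number of thin tuples in a cube within $O(H)$ of $\Sigma$ is at most

$$\pi_k=k^{o(1)}N^{-\frac{m-1}{2(j-1)}}.$$

This holds for both $S_k$ and $\Pi$. Tuples with disjoint indices are independent, so the cube contains $A$ disjoint thin tuples with probability at most $k^{o(1)}\pi_k^A$. For a large fixed $A$, w.h.p. no such cube does. Each ball in Lemma 1 meets boundedly many cubes. It therefore loses boundedly many of its at least $\log k$ points.

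Fix an order $1\le i\le j$. Let $Z_\nu^\circ$ and $Z_\nu$ be the corresponding terms with and without pruning.

*Claim 2: With overwhelming probability, $|Z_\nu^\circ|\le k^\varepsilon N^{1/2}$ at all nonexceptional points.*

By maximality, no thin tuple survives in $U_\nu$. By (14), the surviving cuts satisfy $\Delta_i\le C\Delta_j\le CN^{1/2}$. All the counts $K$ are at most $\log^{d+1}k$ w.o.p., so (10) proves the claim.

*Claim 3: With $\vartheta=\frac{(m-1)(m-j+1)}{m(j-1)}$, we have $\mathbf E_\Pi|Z_\nu^\circ-Z_\nu|\le k^{o(1)}N^{-\vartheta/2}$.*

The two terms agree unless a cube meeting $U_\nu$ contains a thin tuple, an event of probability at most $C\pi_k$. By (10) and (12), both have $L^r$ norm at most $k^{o(1)}$ for $r<m/(j-1)$. Hölder's inequality, with $r\uparrow m/(j-1)$, proves the claim.

Combining the claims with Proposition 6 and Lemmas 1 and 5, we obtain w.h.p.

$$\|\nabla^i(\varphi_k^\circ-\varphi)\|_{L^\infty(X)}\le Ch^2+Ck^{2\varepsilon}H^{m+1-i}\big(N^{1/2}+N^{1-\vartheta/2}\big).$$

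If $2j\le m+1$, then $\vartheta>1$ and the first rate follows. If $2j=m+2$, then $\vartheta=(m-1)/m$ and $H^{m+1-j}N^{1-\vartheta/2}=H^{1/(2m)}$, which gives the second. Order zero is covered by Lemma 1. □

## 5 Implications for approximate chance-constrained problems

Let $(P_k)$ be problem (1) with $\varphi_k$ in place of $\varphi$, and let $\psi$ be $C^3$. Call $\bar x\in\operatorname{int}X$ a *nondegenerate solution* if, for some $\bar\mu>0$,

$$\varphi(\bar x)=p,\qquad \nabla\psi(\bar x)=\bar\mu\nabla\varphi(\bar x)\ne0,$$

and $\nabla^2(\psi-\bar\mu\varphi)(\bar x)$ is positive definite on $\nabla\varphi(\bar x)^\perp$.

**Corollary 11.** *Under Assumption 1, the following hold.*

a) *If $\nabla^2\log\varphi\prec0$ on $X$, then w.h.p. $\log\varphi_k$ is concave on $X$, and the feasible set of $(P_k)$ is convex. The density $f$ need not be log-concave.*

b) *Each nondegenerate solution $\bar x$ has a neighbourhood, independent of $k$, in which w.h.p. $(P_k)$ has exactly one KKT point $x_k$. This point is a local minimizer, and $x_k\to\bar x$ in probability.*

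c) *Suppose in addition that $n<(m-1)(m-2)$. Let $v_k=(x_k,\mu_k)$ be the KKT pair from item b). With high probability, on a fixed neighbourhood of $(\bar x,\bar\mu)$, the Newton step $v\mapsto v^+$ for the KKT equations of $(P_k)$ is defined and satisfies*

$$\|v^+-v_k\|\le C\big(E_{k,2}+\|v-v_k\|\big)\|v-v_k\|.$$

*For $m\ge3$ and every $n$, the same conclusions hold for the model pruned at order two, with its own $C^2$ error in place of $E_{k,2}$.*

*Proof.* Theorem 9 and convergence in $C^1$ give $\nabla^2\log\varphi_k\preceq\nabla^2\log\varphi+o(1)I$ almost everywhere, w.h.p. This proves item a).

For item b), take a small closed ball on which $\bar x$ is the only minimizer of (1). Since $\varphi_k\ge\varphi$, the point $\bar x$ is feasible for $(P_k)$. By uniform convergence, the minimizers of $(P_k)$ over this ball converge to $\bar x$ in probability. They are w.h.p. interior points with $\nabla\varphi_k\ne0$, and so they are KKT points.

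If the ball is small, every KKT point in it has an active constraint and a multiplier close to $\bar\mu$. Suppose that there are two such points $x\ne\tilde x$, and let $\mu$ be the multiplier at $x$. By Rolle's theorem, $\tilde x-x$ is orthogonal to $\nabla\varphi_k$ at an intermediate point. It is therefore almost orthogonal to $\nabla\varphi(\bar x)$.

Nondegeneracy and Theorem 9 then make $\psi-\mu\varphi_k$ strictly convex along the segment. Its derivative vanishes at $x$, so $\psi(\tilde x)>\psi(x)$. Exchanging the two points gives a contradiction.

For item c), put $G_k(x,\mu)=(\nabla\psi(x)-\mu\nabla\varphi_k(x),\ \varphi_k(x)-p)$, and define $G$ from $\varphi$ in the same way. Near $(\bar x,\bar\mu)$, the derivative $G'$ is Lipschitz and invertible, and $\|G_k'-G'\|\le CE_{k,2}$. By Theorem 8, this difference tends to zero in probability. The estimate follows from

$$v^+-v_k=G_k'(v)^{-1}\int_0^1\big[G_k'(v)-G_k'(v_k+t(v-v_k))\big](v-v_k)\,dt.$$

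For the pruned model, Theorem 10 supplies convergence in $C^2$, and the same arguments apply. □

**Example 1.** The test problem of [1, Example 1] has $n=m=2$ and

$$g(x,z)=\tfrac12\|x\|^2+\tfrac12\|z\|^2-\tfrac16\|x+z\|^2-1.$$

Take $X$ to be the unit ball, $\xi$ standard Gaussian, and $q$ as in Assumption 1. By Theorem 8 and Proposition 7, the Hessian error at any fixed point is $k^{-1/8+o(1)}$ in probability, while its essential supremum grows like $k^{1/2+o(1)}$. After pruning, the essential supremum is at most $k^{-1/16+o(1)}$. With $n=2$, uniform convergence of the unpruned Hessians begins at $m=4$.

**Remark 1.** The upper bounds leave a factor $k^\varepsilon$, and the constants depend on the data and the dimensions. The results concern the exact function $\varphi_k$, so they do not include the error of numerical integration over $\xi$. Nonsmooth constraints and singular Hessians are not covered.

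## References

[1] van Ackooij, W., Morales-Poblete, D., Pérez-Aros, P., Villacís, D.: Approximating inequality systems within probability functions: studying implications for problems and consistency of first-order information. Preprint

[2] Prékopa, A.: Stochastic Programming. Kluwer, Dordrecht (1995)

[3] Uryas'ev, S.: Derivatives of probability functions and some applications. Annals of Operations Research **56**, 287–311 (1995)

[4] van Ackooij, W., Henrion, R.: (Sub-)Gradient formulae for probability functions of random inequality systems under Gaussian distribution. SIAM/ASA Journal on Uncertainty Quantification **5**(1), 63–87 (2017)

[5] Henrion, R., Möller, A.: A gradient formula for linear chance constraints under Gaussian distribution. Mathematics of Operations Research **37**(3), 475–488 (2012)

[6] van Ackooij, W., Malick, J.: Second-order differentiability of probability functions. Optimization Letters **11**, 179–194 (2017)

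[7] de Boor, C., Höllig, K.: Recurrence relations for multivariate B-splines. Proceedings of the American Mathematical Society **85**, 397–400 (1982)

[8] Böröczky, K., Reitzner, M.: Approximation of smooth convex bodies by random circumscribed polytopes. Annals of Applied Probability **14**(1), 239–273 (2004)

[9] Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)

[10] Calka, P., Yukich, J.E.: Variance asymptotics for random polytopes in smooth convex bodies. Probability Theory and Related Fields **158**, 435–463 (2014)

[11] Erdős, P.: On a lemma of Littlewood and Offord. Bulletin of the American Mathematical Society **51**, 898–902 (1945)

[12] Cheng, S.-W., Dey, T.K., Edelsbrunner, H., Facello, M.A., Teng, S.-H.: Sliver exudation. Journal of the ACM **47**(5), 883–904 (2000)
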